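# Which Global Nash Equilibria Can Canonical Duality Find? An Index Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. seek a global Nash equilibrium (NE) of a non-convex game whose payoffs are written as convex functions of quadratic measures. They follow a conjugate-based ordinary differential equation (ODE) toward a solution of a variational inequality (VI), and accept the limit if a duality relation holds. A payoff can be written in this form in many ways, and we ask which equilibria can be found under some choice. We first prove that every twice continuously differentiable game has such a representation. Each player can choose one from its own payoff alone so that all interior equilibria with a prescribed quadratic growth are certified. We then show that, for such an equilibrium with nonsingular game Jacobian $M$, the sign of $\det M$ decides whether it can be reached. If $\det M>0$, some representation makes it the only solution of the VI and the exponential limit of every trajectory. No monotonicity or potential is needed. If $\det M<0$, it attracts only a null set in every representation that certifies it. A non-convex game can have a unique global NE of the second kind.

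## 1 Introduction

Adversarial training, sensor localization and resource allocation all lead to games in which each player faces a non-convex problem. Stationarity then says little about optimality, so one needs a way to recognize a global NE as well as a way to reach it.

Chen, Xu, He, Hong, Rutkowski and Tao [1] propose both for payoffs
$$J_i(x_i,x_{-i})=\Psi_i(\Lambda_i(x_i,x_{-i})),\tag{1}$$
where $\Psi_i$ is convex and the measures $\Lambda_i$ are quadratic in $x_i$. They attach a dual variable to each measure, restrict the dual variables to a domain on which each player's problem is convex, and run an ODE on the resulting VI. A solution that satisfies the duality relation is a global NE.

All of these objects are built from the pair $(\Psi_i,\Lambda_i)$, which the payoff does not determine. When the method fails, the cause may therefore lie in the game or only in the way the game was written. This suggests the following question.

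*Given a game, which of its global NE can be certified, and which can be reached by the ODE, under some representation (1)?*

We answer it for interior equilibria with nonsingular Jacobian. The contributions are as follows.

- **Existence condition.** Every $C^2$ game has the form (1). With suitable representations, the sufficient condition of [1] holds at all interior NE with a prescribed quadratic growth (Theorem 1).
- **Index obstruction.** A certified equilibrium of index $-1$ is missed from almost every initial point, for all representations and generating functions (Theorem 2).
- **Global convergence.** The index is the only obstruction. An equilibrium of index $+1$ can be made globally attracting without changing any payoff or the form of the ODE (Theorem 2). This includes equilibria that repel every mirror-descent flow.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats certification and Section 5 the ODE. Section 6 gives two examples, and Sections 7 and 8 discuss the results. Complete proofs are in the Supplementary Materials.

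## 2 Related Work

**Canonical duality in games.** The transformation comes from canonical duality theory [2]. It was applied to games in [1] and to localization in [3], in both cases with a fixed representation. Other global guarantees for non-convex games impose structure on the payoffs, such as an $n$-sided Polyak–Łojasiewicz condition [4].

**Convex representations.** Rockafellar [5] showed that lower-$C^2$ functions are locally convex after a quadratic is added. This gives the form (1) with a merely convex outer function, but its dual variable has the wrong sign for certification. Our construction uses Glaeser's inequality [6] and a gluing argument of the kind used by Ghomi [7].

**Index and stability.** In finite games, index $+1$ is a familiar necessary condition for dynamic stability [8], and the negative half of Theorem 2 is an instance of that principle. A converse was conjectured by Hofbauer, following Myerson: a regular equilibrium of index $+1$ can be made unique by adding inferior replies. It was proved for two players in [9] and in general in [10]. Theorem 2 is an analogue in which dual variables are added and the game is unchanged. It gives global convergence as well as uniqueness.

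**Learning with auxiliary states.** Barriers to equilibrium-seeking dynamics appear in [11], [12]. The closest positive result is that of Toonsi and Shamma [13], who stabilize isolated completely mixed equilibria locally with freely designed higher-order dynamics. They also show that the mixed equilibrium of a coordination game requires internally unstable dynamics. Here the auxiliary dynamics must come from a convex function that reproduces the payoff exactly, and the convergence is global. We borrow time-scale separation from Fisher and Fuller [14], and nested saturations and asymptotic gains from Teel [15].

## 3 Preliminaries on Game Theory

There are $N$ players. Player $i$ minimizes $J_i$ over a compact convex set $\Omega_i\subset\mathbb R^n$ with nonempty interior. Put $m=Nn$ and $\Omega=\prod_i\Omega_i$, and assume $J_i\in C^2(\mathbb R^m)$. Fix $\kappa>0$, the constant called $\kappa_x$ in [1].

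**Definition 1 (canonical representation).** A representation of $J_i$ is a pair $(\Psi_i,\Lambda_i)$ satisfying (1) on $\Omega$ such that:

- $\Lambda_i:\mathbb R^m\to\mathbb R^{q_i}$ is $C^2$, and each component has a constant Hessian in $x_i$;
- $\Psi_i\in C^2(\mathbb R^{q_i})$ has a positive definite Hessian and superlinear growth.

Then $\nabla\Psi_i$ is a diffeomorphism with inverse $\nabla\Psi_i^*$. Following [1], set
$$P_i(\sigma_i)=\nabla^2_{x_i}(\sigma_i^T\Lambda_i),\qquad \mathscr E_i^+=\{\sigma_i:P_i(\sigma_i)\succeq\kappa I\},\qquad \Xi=\Omega\times\prod_i\mathscr E_i^+.$$
For $z=(x,\sigma)$, the mapping of $\mathrm{VI}(\Xi,F)$ is
$$F(z)=\big(G(x,\sigma),\ \nabla\Psi^*(\sigma)-\Lambda(x)\big),\qquad G_i=\nabla_{x_i}(\sigma_i^T\Lambda_i).$$

Let $\Phi(z)=\sum_i(\phi_i(x_i)+\varphi_i(\sigma_i))$ be a sum of generating functions, each $C^2$ and strongly convex with a Lipschitz gradient. With state $\omega=(y,\nu)$, the conjugate-based ODE of [1] is
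$$\dot\omega=-F(z)+\nabla\Phi(z)-\omega,\qquad z=\operatorname*{argmin}_{z'\in\Xi}\{\Phi(z')-\omega^Tz'\}.\tag{2}$$
In the *Euclidean* case $\Phi=\frac12|z|^2$, the point $z$ is the projection of $\omega$ onto $\Xi$.

**Definition 2 (certification).** Given $x^\Diamond$, define $\sigma^\Diamond$ by the duality relation $\sigma_i^\Diamond=\nabla\Psi_i(\Lambda_i(x^\Diamond))$. The representations *certify* $x^\Diamond$ if $z^\Diamond=(x^\Diamond,\sigma^\Diamond)$ solves the VI and $P_i(\sigma_i^\Diamond)\succ\kappa I$ for all $i$.

This is the existence condition of [1, Theorem 1] with a strict inequality. For given representations and a given profile, strictness excludes at most one value of $\kappa$.

**Definition 3 (strict NE and index).** An interior profile $x^\Diamond$ is a *$\gamma$-strict NE* if, for all $i$,
$$J_i(x_i,x_{-i}^\Diamond)\ge J_i(x^\Diamond)+\tfrac\gamma2|x_i-x_i^\Diamond|^2\qquad\forall x_i\in\Omega_i.\tag{3}$$
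Its Jacobian $M$ is the derivative at $x^\Diamond$ of the pseudo-gradient $(\nabla_{x_i}J_i)_i$. If $\det M\ne0$, its *index* is the sign of $\det M$.

## 4 Existence Condition under a Change of Representation

We split a payoff into a convex part and a nonnegative remainder. The remainder is then written as an exponential, whose multiplier is small where the remainder vanishes.

**Step 1: Splitting the payoff**

Call $w\in C^2(\mathbb R^m)$ an *$\eta$-remainder* if $w\ge0$, its Hessian is bounded, and $\|\nabla^2w\|\le\eta$ on $\{w<\delta_0\}$ for some $\delta_0>0$. Suppose that on $\Omega$
$$J_i(x)=c_0+\pi(\tau(x_{-i}))+\tfrac\kappa2|x|^2+h(Lx)+w(x),\tag{4}$$
where:

- $\tau$ is a quadratic polynomial, and $\pi(\tau)=\tau+\epsilon\tau^2$ with $\epsilon>0$;
- $L$ is a matrix with a left inverse $L^+$;
- $h$ is $C^2$, and $\tilde h(\xi)=h(\xi)-2\eta|L^+\xi|^2$ is strongly convex;
- $w$ is an $\eta$-remainder.

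**Step 2: The canonical function**

Define $Q\succ0$ by $\xi^TQ\xi=|L^+\xi|^2+|\xi-LL^+\xi|^2$. For $\delta>0$ and $T\ge1+\max_\Omega\frac12|x|^2$, put
$$K=3\eta/\delta,\qquad g(\xi)=\log\big(\delta+w(L^+\xi)\big)+\tfrac K2\xi^TQ\xi,$$
and
$$\begin{aligned}\Lambda_i(x)&=\big(Lx,\ \tfrac12|x|^2,\ \tau(x_{-i})\big),\\ \Psi_i(\xi,\lambda,\tau)&=c_0-\delta+\pi(\tau)+\tilde h(\xi)+(\kappa+4\eta)\lambda+e^{g(\xi)-K\lambda}+(\lambda-T)_+^3.\end{aligned}\tag{5}$$

**Lemma 1.** *For small $\delta$ and every such $T$, the pair (5) is a representation of $J_i$, and $\frac\eta\delta Q\preceq\nabla^2g\preceq\frac{5\eta}\delta Q$. At every zero of $w$ in $\Omega$, the dual variable given by the duality relation has $P_i=(\kappa+\eta)I$.*

**Step 3: Existence condition**

**Theorem 1.**

1. *A certified interior profile is a $\gamma$-strict NE for some $\gamma>\kappa$.*
2. *Let $\gamma>\kappa$. Each $J_i$ has a representation by $m+2$ polynomials of degree at most two, depending only on $J_i,\Omega,\gamma,\kappa$, such that these representations together certify every $\gamma$-strict NE.*

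Part 1 is the argument of [1]. For Part 2, we choose $h$ as a smooth convex minorant whose remainder vanishes at all of player $i$'s strict best responses. The proofs are in S.1 and S.2.

## 5 Approaching Global NE via the Conjugate-based ODE

### 5.1 The Index Criterion

**Theorem 2.** *Let $x^\Diamond$ be a $\gamma$-strict NE with $\gamma>\kappa$ and $\det M\neq0$. The following are equivalent.*

*(a) $\det M>0$.*

*(b) For some representations certifying $x^\Diamond$, the point $z^\Diamond$ is the only solution of the VI.*

*(c) For some representations certifying $x^\Diamond$ and some generating functions, $z(t)\to z^\Diamond$ from a set of initial states of positive Lebesgue measure.*

*(d) For some representations certifying $x^\Diamond$, whose measures are polynomials of degree at most two, every trajectory of the Euclidean ODE converges to $z^\Diamond$, and $z^\Diamond$ is locally exponentially stable.*

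The necessity of (a) rests on the identity $\det DF(z^\Diamond)=\det M\cdot\det\nabla^2\Psi^*(\sigma^\Diamond)$ and on a degree argument (S.3). The main work is to prove that (a) implies (d).

### 5.2 Representation Design

Let $E_i$ be the orthogonal projection of $\mathbb R^m$ onto player $i$'s coordinates. A term $\frac12(\ell^Tx)^2$ in $J_i$ contributes the rank-one matrix $(E_i\ell)\ell^T$ to the Jacobian. We assemble $M$ from such terms without letting the determinant change sign.

**Lemma 2.** *Suppose $\det M>0$ and the diagonal blocks of $M$ are symmetric with $M_{ii}\succ\kappa I$. There are vectors $\ell_1,\dots,\ell_{\bar k}$ with owners $i(1),\dots,i(\bar k)$ such that, for $b_k=E_{i(k)}\ell_k$, the matrices*
$$M_k=\kappa I+\sum_{j\le k}b_j\ell_j^T$$
*all have positive determinant, and $M_{\bar k}=M$.*

Each term receives a dual variable that is slower than the earlier ones and saturates at a smaller amplitude. Call a smooth odd function $\psi$ an *$(R,r)$-function* if
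$$1\le\psi'\le3R,\qquad\psi(a)=a\ \text{ for }|a|\le r,\qquad|\psi(a)|\ge R|a|\ \text{ for }|a|\ge2r.$$
Such functions exist for all $R\ge1$ and $r>0$. For a closed convex set $\mathcal X$ containing the unit ball, consider the following system with disturbance $e$:
$$\dot y=-\kappa x+x-y-\sum_kb_ka_k+e_0,\qquad \dot a_k=\alpha_k\big(\ell_k^Tx-\psi_k(a_k)\big)+e_k,\qquad x=\Pi_{\mathcal X}y.\tag{6}$$
Write $\|v\|_{\rm as}=\limsup_{t\to\infty}|v(t)|$.

**Lemma 3.** *Suppose all $\det M_k>0$, and let $R_0\ge1$. There are rates $\alpha_k>0$, $(R_k,r_k)$-functions $\psi_k$ with $R_k\ge R_0$, and a constant $C$, all independent of $\mathcal X$, such that every bounded solution of (6) satisfies*
$$\|(y,a)\|_{\rm as}\le C\|e\|_{\rm as}.$$
*Near the origin, (6) is linear with a Hurwitz matrix.*

### 5.3 Convergence Analysis

We take for $h$ in (4) a small perturbation of the sum of the saturated squares, and put the rest of the payoff into $w$. The constraint $\sigma_i\in\mathscr E_i^+$ then limits the multiplier of the exponential in (5). After a finite time, (2) is system (6) with a disturbance of relative size $O(\eta)$, and Lemma 3 forces convergence. The full proofs are in S.4–S.6.

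**Remark 1.** The proof of [1, Theorem 2] would make the $x$-component of every VI solution attract all trajectories. It applies convexity in $x_i$ to two profiles whose components $x_{-i}$ also differ. Theorem 2 shows that this conclusion is false in general. Moreover, $F$ can be monotone near a certified equilibrium only if $M+M^T\succeq0$, because on the graph of the duality relation $F$ equals the pseudo-gradient padded with zeros.

## 6 Examples

**Example 1 (a unique NE that cannot be reached).** On $[-\pi,\pi]^2$, let
$$J_1=1-\cos(x_1-2x_2),\qquad J_2=\tfrac12(x_2-x_1)^2.$$
Each player can always attain zero. A global NE therefore has $x_1=x_2$ and $x_1-2x_2\in2\pi\mathbb Z$, so the origin is the only one. It is $4/\pi^2$-strict, and
$$M=\begin{pmatrix}1&-2\\-1&1\end{pmatrix},\qquad\det M=-1.$$
By Theorem 1, the existence condition can be met whenever $\kappa<4/\pi^2$. By Theorem 2, under any certifying representations, almost no trajectory converges to a point satisfying the duality relation.

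**Example 2 (global convergence to a saddle of the potential).** On $[-1,1]^3$, let
$$J_i=\tfrac12x_i^2+2x_i\sum_{j\ne i}x_j.$$
The origin is a $1$-strict NE. The potential is $\frac12x^TMx$, and $M$ has eigenvalues $5,-1,-1$. Every mirror-descent flow linearizes to $-WM$ with $W\succ0$, which has two positive eigenvalues by Sylvester's law of inertia. Yet $\det M=5$. Hence, for $\kappa<1$, some representations send every trajectory of (2) to this equilibrium.

## 7 Discussions

First, the form (1) places no restriction on a $C^2$ game. A convergence theorem for the method needs further assumptions on the representation, and Theorem 2 identifies the regular interior equilibria that such a theorem could cover.

Second, the two constructions use different information. In Theorem 1, a player needs only its own payoff, although the construction involves a convex envelope and may be expensive. The construction in Theorem 2(d) uses $x^\Diamond$ and $M$. It determines the scope of the method and is not a procedure for computing an unknown equilibrium.

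Lastly, the instability argument is local. It also applies to canonical functions with restricted dual domains, such as the log-sum-exp example of [1]. It needs only that $z^\Diamond$ is interior, that the functions $\Psi_i$ and $\Phi$ are $C^2$ with positive definite Hessians nearby, and that the vector field is locally Lipschitz.

## 8 Conclusions and Future Directions

For regular interior equilibria, quadratic growth decides whether canonical duality can certify the equilibrium, and the index decides whether the conjugate-based ODE can reach it. We have not treated boundary equilibria, singular Jacobians, or the borderline case $\sigma_i^\Diamond\in\partial\mathscr E_i^+$. The least number of measures needed for global convergence also remains open.

# Supplementary Materials

## S.1 Proof of Lemma 1

Let $w(x)<\delta_0$ and $v=\nabla w(x)$. As long as the segment $x-tv$, $0\le t\le1/\eta$, stays in $\{w<\delta_0\}$, Taylor's formula gives
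$$w(x-tv)\le w(x)-t|v|^2+\tfrac\eta2t^2|v|^2\le w(x).$$
So the segment never leaves that set, and $t=1/\eta$ yields $|\nabla w|^2\le2\eta w$. On $\{w<\delta_0\}$ we obtain
$$\|\nabla^2\log(\delta+w)\|\le\frac\eta\delta+\frac{2\eta w}{(\delta+w)^2}\le\frac{2\eta}\delta.$$
With $B=\sup\|\nabla^2w\|$, the same argument gives $|\nabla w|^2\le2Bw$ everywhere. On $\{w\ge\delta_0\}$ the norm above is therefore at most $3B/\delta_0$, which is below $2\eta/\delta$ for small $\delta$. The bounds on $\nabla^2g$ follow.

In particular $g$ is strongly convex, so every term of $\Psi_i$ is convex. The terms $\tilde h$ and $\pi$ give positive curvature in each direction with a nonzero $\xi$- or $\tau$-component. The exponential gives it in the pure $\lambda$-direction. Since $g$ is bounded below, $\Psi_i$ dominates a sum of superlinear functions of $\xi$, $\lambda$ and $\tau$.

At $\Lambda_i(x)$ with $x\in\Omega$, the exponential equals $\delta+w(x)$ and the cubic term vanishes. Hence (4) gives $\Psi_i\circ\Lambda_i=J_i$ on $\Omega$.

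Write $\sigma_i=(p,s,u)=\nabla\Psi_i(\xi,\lambda,\tau)$ and $\theta=e^{g(\xi)-K\lambda}$. Then $P_i(\sigma_i)=sI$, and
$$p=\nabla\tilde h(\xi)+\theta\nabla g(\xi),\qquad s=\kappa+4\eta-K\theta+3(\lambda-T)_+^2,\qquad u=1+2\epsilon\tau.\tag{s.1}$$
At a zero of $w$ in $\Omega$ we have $\theta=\delta$, so $s=\kappa+\eta$. $\square$

## S.2 Proof of Theorem 1

**Part 1.** By Fenchel's inequality, $J_i(\cdot,x_{-i}^\Diamond)$ dominates the quadratic $\sigma_i^{\Diamond T}\Lambda_i(\cdot,x_{-i}^\Diamond)-\Psi_i^*(\sigma_i^\Diamond)$ on $\Omega_i$, with equality at $x_i^\Diamond$. The VI makes the gradient of this quadratic vanish at that interior point, and its Hessian is $\succ\kappa I$. This gives (3) with some $\gamma>\kappa$.

**Part 2.** Write $D_f(x,x')=f(x)-f(x')-\nabla f(x')^T(x-x')$. Let $Z$ be the closure of the set of interior profiles that satisfy (3) for player $i$. Then $\nabla_{x_i}J_i=0$ on $Z$.

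Take $x'\in Z$ and $x\in\Omega$, and put $\Delta=x-x'$ and $B=\max_\Omega\|\nabla^2J_i\|$. Expanding in $x_{-i}$ about $(x_i,x'_{-i})$ gives
$$D_{J_i}(x,x')\ge\tfrac\gamma2|\Delta_i|^2-B|\Delta_i||\Delta_{-i}|-\tfrac B2|\Delta_{-i}|^2.$$
Since $\gamma>\kappa$, Young's inequality provides $c,K_0>0$ such that
$$D_{J_i}(x,x')\ge\big(\tfrac\kappa2+5c\big)|\Delta|^2-\tfrac{K_0}2|\Delta_{-i}|^2.\tag{s.2}$$

Let $\tau=-\frac{K_0}2|x_{-i}|^2$ and $f=J_i-\pi(\tau)-\frac\kappa2|x|^2$. For small $\epsilon$ we have $D_f\ge4c|\Delta|^2$ on $\Omega\times Z$. Set $\eta=c/4$.

If $Z$ is empty, take $h=c|x|^2$, choose $c_0$ so that $w=f-h-c_0>1$ on $\Omega$, and blend $w$ into the constant $1$ outside $\Omega$. Lemma 1 applies with $L=I$.

Suppose $Z$ is nonempty. We have $\nabla^2f\succeq8cI$ on $Z$, first at interior profiles and then by continuity. There are therefore a compact convex neighborhood $\Omega'$ of $\Omega$ and an open set $U\supset Z$, with $\bar U\subset\operatorname{int}\Omega'$, such that
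$$D_f\ge3c|\Delta|^2\quad\text{on }\Omega'\times\bar U.$$
For small $|\Delta|$ this follows from the Hessian bound, and for the remaining pairs from compactness.

Choose a smooth $\beta\ge0$ with zero set $Z$ and $\|\nabla^2\beta\|\le\eta$. The function $f_1=f-\beta-c|x|^2$ satisfies $D_{f_1}\ge c|\Delta|^2$ on $\Omega'\times\bar U$. Let $h_0$ be the supremum of the tangent planes of $f_1$ at points of $\bar U$. It is convex and Lipschitz, satisfies $h_0\le f_1$ on $\Omega'$, and equals $f_1$ on $U$.

Let $\hat h_0$ be a mollification of $h_0$. Take a smooth cutoff $0\le\chi\le1$, supported in $U$ and equal to $1$ near $Z$, and set
$$h=\chi f_1+(1-\chi)\hat h_0+c|x|^2.$$
On $\operatorname{supp}\chi$, the mollifications converge in $C^2$ to $f_1$, whose Hessian is at least $2cI$ there. So $h-c|x|^2$ is convex for a fine mollification, and $h-2\eta|x|^2$ is strongly convex.

The function
$$w=f-h=\beta+(1-\chi)(f_1-\hat h_0)$$
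equals $\beta$ near $Z$. It is positive on $\Omega'\setminus Z$ for a fine mollification, because $\beta$ is bounded away from zero on $\Omega'\cap\operatorname{supp}(1-\chi)$. Blending $w$ into the constant $1$ between a neighborhood of $\Omega$ and $\partial\Omega'$ produces an $\eta$-remainder.

Lemma 1 with $L=I$ now gives $m+2$ measures and $P_i\succ\kappa I$ on $Z$. A $\gamma$-strict NE lies in every player's set $Z$, and $F(z^\Diamond)=0$ by the chain rule. $\square$

## S.3 Proof of Theorem 2: Necessity

Clearly (d) implies (c). It also implies (b), since each VI solution $z$ gives a rest point $\omega=z-F(z)$ of the Euclidean ODE.

**(c) implies (a).** Near $x^\Diamond$, the pseudo-gradient equals $G(x,\nabla\Psi(\Lambda(x)))$. Differentiating shows that $M$ is the Schur complement of the block $\nabla^2\Psi^*$ in $DF(z^\Diamond)$. Thus
$$\det DF(z^\Diamond)=\det M\cdot\det\nabla^2\Psi^*(\sigma^\Diamond).$$
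The point $z^\Diamond$ is interior to $\Xi$, and $\omega=\nabla\Phi(z)$ whenever $z$ is interior. So (2) has linearization $-DF\,(\nabla^2\Phi)^{-1}$ at $\nabla\Phi(z^\Diamond)$. If $\det M<0$, this matrix has a positive real eigenvalue.

Apply the center-stable manifold theorem [16, Theorem III.7] to the time-one map. It states that, at a fixed point of a $C^1$ local diffeomorphism with an eigenvalue of modulus greater than one, all points whose forward orbits stay nearby lie in a $C^1$ submanifold of positive codimension. Every trajectory converging to $z^\Diamond$ lies in this null set at some integer time. The vector field is locally Lipschitz, so its integer-time maps are locally bi-Lipschitz on their domains. The basin is therefore contained in a countable union of null sets.

**(b) implies (a).** Let $\hat\sigma_i(x)$ maximize $\sigma_i^T\Lambda_i(x)-\Psi_i^*(\sigma_i)$ over $\mathscr E_i^+$. It is unique and continuous in $x$, because $\Psi_i^*$ is strictly convex and superlinear. Solutions of the VI correspond to fixed points of the continuous self-map
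$$x\mapsto\Pi_\Omega\big(x-G(x,\hat\sigma(x))\big)$$
of $\Omega$. A unique fixed point on a compact convex set has fixed-point index $+1$. Near $x^\Diamond$, the identity minus this map is the pseudo-gradient, so the index equals the sign of $\det M$. $\square$

## S.4 Proof of Lemma 2

**Lemma S1.** *For any block sizes, the real matrices with identity diagonal blocks and positive determinant form a path-connected set.*

**Proof.** We join each such matrix to the identity. The set is open in an affine space, so small perturbations are allowed. One block is trivial.

For two blocks, let the off-diagonal blocks be $B\in\mathbb R^{n_1\times n_2}$ and $C$, where $n_1\le n_2$. The determinant is $\det(I-BC)$. Perturb $B$ so that it has a right inverse $B^+$. Join $X_0=I-BC$ to $X_1=I$ through matrices of positive determinant, and put $C_t=C+B^+(X_0-X_t)$. Then $I-BC_t=X_t$. At the end $BC_1=0$, and both off-diagonal blocks can be scaled to zero.

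For three or more blocks, use induction on the total size. Separate the last coordinate and write the matrix as $\begin{pmatrix}M'&c\\b^T&1\end{pmatrix}$. With $A=\operatorname{adj}M'$, its determinant is
$$\det(M'-cb^T)=\det M'-b^TAc.$$
Fix a coordinate $j$ in the first block and a coordinate $k$ in the second. The polynomial $A_{jk}$ is nonzero, since it equals $-M'_{jk}$ to first order at the identity. After a perturbation, $A_{jk}\ne0$ and $(Ac)_j\ne0$. Each of the following moves preserves the determinant and the diagonal blocks.

1. Move $b$ along a segment to a multiple of the $j$th unit vector, keeping $b^TAc$ fixed.
2. Move $c$ along a segment to a multiple of the $k$th unit vector, keeping $(Ac)_j$ fixed.
3. Replace $(M',b)$ by $(M'-tcb^T,(1-t)b)$ for $t\in[0,1]$. This is allowed because $cb^T$ is now supported off the diagonal blocks.
4. Scale $c$ to zero.

The induction hypothesis applies to the remaining upper-left matrix. $\square$

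Let $D$ be the block diagonal part of $M$. By Lemma S1, join $I$ to $D^{-1}M$ by a path $X(t)$ of such matrices. The path
$$M(t)=\big((1-t)\kappa I+tD\big)X(t)$$
joins $\kappa I$ to $M$ and has positive determinant.

Partition $[0,1]$. An increment $\Delta$ of $M(t)$ has diagonal blocks $\Delta_{ii}$ that are positive multiples of $M_{ii}-\kappa I$. Let $\Delta_{i\cdot}$ be its $i$th block row. Assign to player $i$ the $n$ rows $\ell^T$ of $\Delta_{ii}^{-1/2}\Delta_{i\cdot}$.

The corresponding matrices $(E_i\ell)\ell^T$ sum to $E_i\Delta$. Their partial sums have $i$th block row $\Delta_{ii}^{1/2}\,\Pi\,\Delta_{ii}^{-1/2}\Delta_{i\cdot}$, where $\Pi$ is a coordinate projection. This is $O(\|\Delta\|)$ uniformly in the partition. List the vectors increment by increment. For a fine partition, every $M_k$ is close to the compact path and has positive determinant. $\square$

## S.5 Proof of Lemma 3

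We add the variables $a_k$ one at a time.

With none present, use $x^T(y-x)\ge0$, which holds because $0\in\mathcal X$. It gives
$$\tfrac12\tfrac d{dt}|y|^2\le-\kappa|x|^2-|y-x|^2+|e||y|\le-\tfrac12\min(\kappa,1)|y|^2+|e||y|.$$
The asymptotic bound follows. On the unit ball, the system is $\dot y=-\kappa y+e_0$.

Suppose the lemma holds for $\zeta=(y,a_1,\dots,a_{k-1})$ with constant $C_{k-1}$, and that this system is linear with Hurwitz matrix $A$ on $|\zeta|\le\bar r\le1$. Drop the subscript $k$ from $a,b,\ell,\alpha,\psi,R,r$. We choose $R$, then $\alpha$, then $r$. Take
$$R=\max\{R_0,\ 2C_{k-1}|b||\ell|\}.$$

*Solutions that eventually stay in $|\zeta|\le\bar r$.* Pad $b$ and $\ell$ with zeros to the size of $\zeta$, obtaining $\bar b$ and $\bar\ell$. The solution of $A\zeta=\bar b$ has $a_j=\ell_j^Ty$ and $y=-M_{k-1}^{-1}b$. Hence
$$d:=1-\bar\ell^TA^{-1}\bar b=1+\ell^TM_{k-1}^{-1}b=\frac{\det M_k}{\det M_{k-1}}>0.$$
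Write $\psi(a)=\beta a$ with $\beta(t)\in[1,3R]$, and set $v=\zeta-A^{-1}\bar b\,a$. Then
$$\dot a=\alpha\big(\bar\ell^Tv-(\beta-1+d)a\big)+e_k,\qquad\dot v=Av-A^{-1}\bar b\,\dot a+(e_0,\dots,e_{k-1}).$$
The first equation gives
$$\|a\|_{\rm as}\le\frac{|\ell|\|v\|_{\rm as}+\|e\|_{\rm as}/\alpha}d,\qquad\|\dot a\|_{\rm as}\le C'\big(\alpha\|v\|_{\rm as}+\|e\|_{\rm as}\big).$$
Since $A$ is Hurwitz, the second gives $\|v\|_{\rm as}\le C''(\alpha\|v\|_{\rm as}+\|e\|_{\rm as})$. The constants $C'$ and $C''$ do not depend on $\alpha$ or $r$. For $\alpha<1/(2C'')$, the required bound holds for these solutions.

When $\beta\equiv1$, the matrix of the $(v,a)$-system is $\operatorname{diag}(A,0)+O(\alpha)$. Its simple eigenvalue near zero is $-d\alpha+O(\alpha^2)$. Fix $\alpha$ small enough that this matrix is also Hurwitz.

*All bounded solutions.* Using $|x|\le|y|$, the growth of $\psi$, and the induction hypothesis, we have
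$$\|a\|_{\rm as}\le2r+\frac{|\ell|\|\zeta\|_{\rm as}+\|e\|_{\rm as}/\alpha}R,\qquad\|\zeta\|_{\rm as}\le C_{k-1}\big(\|e\|_{\rm as}+|b|\|a\|_{\rm as}\big).$$
By the choice of $R$,
$$\|(\zeta,a)\|_{\rm as}\le\bar C\,(r+\|e\|_{\rm as}),$$
with $\bar C$ independent of $r$. Choose $r<\bar r/(2\bar C)$. If $\|e\|_{\rm as}\ge r$, the bound holds with constant $2\bar C$. Otherwise $\|\zeta\|_{\rm as}<\bar r$, and the previous case applies. $\square$

## S.6 Proof of Theorem 2: (a) Implies (d)

Translate coordinates so that $x^\Diamond=0$. This preserves the form of the Euclidean ODE.

**Step 1: Matching the Hessians.** By (3), $M_{ii}\succeq\gamma I$, so Lemma 2 applies. For each player $i$, append to the resulting list the unit vectors of the coordinates $x_{-i}$, multiplied by $\sqrt{K_1}$ and owned by $i$. They have $b_k=0$, so the matrices $M_k$ are unaffected. Put
$$S_i=\sum_{k:\,i(k)=i}\ell_k\ell_k^T.$$
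Then $E_iS_i=E_i(\nabla^2J_i(0)-\kappa I)$. Also $S_i\succ0$: a null vector has $x_{-i}=0$, and then $x_i=0$ because $M_{ii}\succ\kappa I$.

Since $\nabla_{x_i}J_i(0)=0$, the polynomial
$$\tau_i^0=\nabla J_i(0)^Tx+\tfrac12x^T\big(\nabla^2J_i(0)-\kappa I-S_i\big)x$$
depends only on $x_{-i}$. By (s.2), for large $K_1$,
$$J_i-J_i(0)-\tau_i^0-\tfrac\kappa2|x|^2\ge5c|x|^2\quad\text{on }\Omega,$$
with one $c>0$ for all players.

Set $\tau_i=\tau_i^0-\epsilon(\nabla J_i(0)^Tx)^2$, so that $\pi(\tau_i)-\tau_i^0=\epsilon\,O(|x|^3)$ on $\Omega$. For small $\epsilon$, the function
$$f_i=J_i-J_i(0)-\pi(\tau_i)-\tfrac\kappa2|x|^2$$
has second-order Taylor polynomial $\frac12x^TS_ix$ at the origin and is at least $2c|x|^2$ on $\Omega$. Blend it into $c|x|^2$ outside $\Omega$. Then $f_i\ge c|x|^2$ everywhere, and its Hessian is bounded.

**Step 2: The representation.** Apply Lemma 3 with $R_0$ so large that $S_i\preceq2cR_0I$ for all $i$. Let $h_k$ be the convex conjugate of $a\mapsto\int_0^a\psi_k$. Then $h_k'=\psi_k^{-1}$ and $1/(3R_k)\le h_k''\le1$. Moreover $h_k(v)=v^2/2$ near zero, and
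$$h_k(v)\le\min\Big\{\frac{v^2}2,\ \frac{v^2}{2R_k}+2R_kr_k^2\Big\}.$$
Let $L_i$ have rows $\sqrt{\alpha_k}\,\ell_k^T$ for $i(k)=i$. It is injective because $S_i\succ0$. For $\rho>0$ define
$$H_i(\xi)=\rho^2\sum_{k:\,i(k)=i}h_k\Big(\frac{\xi_k}{\rho\sqrt{\alpha_k}}\Big).$$
There are $\mu\in(0,1]$ and $C_0$, independent of $\rho$, such that
$$\mu I\preceq\nabla^2H_i\preceq\mu^{-1}I,\qquad H_i(L_ix)\le\min\big\{\tfrac12x^TS_ix,\ c|x|^2+C_0\rho^2\big\}.$$
Near the origin, $H_i(L_ix)=\frac12x^TS_ix$.

The remaining parameters are chosen in the order $\eta,\rho,\delta,T$. The constants in $O(\cdot)$ below are independent of all four. For small $\eta$, put
$$h(\xi)=H_i(\xi)-\tfrac\eta4|L_i^+\xi|^2,\qquad w(x)=f_i(x)-H_i(L_ix)+\tfrac\eta4|x|^2.$$
On a ball whose radius does not depend on $\rho$, we have $f_i\ge\frac12x^TS_ix-\frac\eta8|x|^2$, and hence $w\ge\frac\eta8|x|^2$. Outside that ball, $w\ge\frac\eta4|x|^2-C_0\rho^2\ge\frac\eta8|x|^2$ for small $\rho$. Take $\rho$ also small enough that $\Omega/\rho$ contains the unit ball.

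Since $w(0)=0$ and $\nabla^2w(0)=\frac\eta2I$, the function $w$ is an $\eta$-remainder. Lemma 1 gives representations that certify the origin, with
$$\sigma_i^\Diamond=(0,\ \kappa+\eta,\ 1),\qquad\nabla\tilde h(0)=\nabla g(0)=0.$$

**Step 3: Boundedness.** Here $\mathscr E_i^+=\{s_i\ge\kappa\}$. Write $\nu_i=(p_i,\hat s_i,u_i)$, so that $s_i=\max(\hat s_i,\kappa)$. Let $\xi_i$ and $\lambda_i$ be determined from $(p_i,s_i)$ by (s.1). The Euclidean ODE reads
$$\begin{aligned}\dot y_i&=-s_ix_i-(L_i^Tp_i)_i+x_i-y_i,&\dot p_i&=L_ix-\xi_i,\\ \dot{\hat s}_i&=\tfrac12|x|^2-\lambda_i+s_i-\hat s_i,&\dot u_i&=\tau_i(x_{-i})-\frac{u_i-1}{2\epsilon},\end{aligned}\tag{s.3}$$
with $x=\Pi_\Omega y$. We drop the subscript $i$ where convenient.

Averaging Hessians in (s.1) gives $p=W\xi$ for a symmetric $W\succeq\frac\mu2I$. By the bounds on $\nabla^2H_i$ and Lemma 1, the condition number of $W$ is at most a constant $B_1$, whatever the value of $\theta$. Therefore
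$$|\xi|\le2|p|/\mu,\qquad p^T\xi\ge|p||\xi|/B_1.\tag{s.4}$$

Call a dual state *tame* if $K\theta\le4\eta$. In a tame state $\theta\nabla^2g\preceq\frac{20}3\eta Q$, so for small $\eta$
$$|p-\nabla H_i(\xi)|=O(\eta)|\xi|,\qquad|p|\le2|\xi|/\mu.\tag{s.5}$$

Put $B_2=B_1(1+\max_\Omega|L_ix|)$ and $B_3=4B_2/\mu^2$. Choose $T$ so large that $Ke^{g(\xi)-KT}\le4\eta$ whenever $|\xi|\le B_3$. Every state in $\mathscr E_i^+$ with $|\xi|\le B_3$ is then tame. For $\lambda\le T$ this follows from $s\ge\kappa$ and (s.1). For $\lambda>T$ it follows from the choice of $T$.

If $|p|>2B_2/\mu$, then $|\xi|>B_2$, since otherwise the state would be tame and (s.5) would fail. In that case (s.3) and (s.4) give $\frac d{dt}|p|\le-1$. Thus $p$ and $\xi$ are bounded.

If $s>\kappa+4\eta$, then $\lambda>T$ by (s.1), so $\dot{\hat s}\le-1$. When $\hat s<\kappa$, we have $s=\kappa$ and $\lambda$ is bounded, so $\hat s$ is bounded below. The equations for $y$ and $u$ are stable linear equations with bounded inputs. Hence every solution exists for all $t\ge0$ and is bounded.

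After a finite time, $|p|\le2B_2/\mu$ and $\kappa\le s\le\kappa+4\eta$ for every player. By (s.4), $|\xi|\le B_3$ from then on, so all dual states remain tame.

**Step 4: Convergence.** From that time on, (s.4) and (s.5) give
$$|\xi-(\nabla H_i)^{-1}(p)|=O(\eta)|p|.$$
Let $a_k$ be $\sqrt{\alpha_k}$ times the component of $p_{i(k)}$ belonging to $\ell_k$. The corresponding component of $(\nabla H_i)^{-1}(p)$ is $\rho\sqrt{\alpha_k}\,\psi_k(a_k/\rho)$. By (s.3), the rescaled state $(y,a)/\rho$ solves (6) with $\mathcal X=\Omega/\rho$ and a disturbance satisfying $|e|=O(\eta)\,|(y,a)/\rho|$. Lemma 3 yields
$$\|(y,a)\|_{\rm as}\le C\cdot O(\eta)\,\|(y,a)\|_{\rm as}.$$
For small $\eta$, this forces $y\to0$ and $p_i\to0$.

It follows that $u_i\to1$. Up to a term tending to zero, the equation for $\hat s$ becomes
$$\dot{\hat s}=-\lambda(s)+s-\hat s,\qquad\lambda(s)=\partial_s\Psi_i^*(0,s,1).$$
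The right-hand side is strictly decreasing in $\hat s$ and vanishes at $\kappa+\eta$. Hence $\hat s_i\to\kappa+\eta$, and $z(t)\to z^\Diamond$.

Finally, $\nabla g(0)=0$, so the Hessian of $\Psi_i$ at $\Lambda_i(0)$ is block diagonal in $(\xi,\lambda,\tau)$. The linearization of (s.3) is therefore block triangular. In the variables $(y,a)$, its first block is within $O(\eta)$ of the Hurwitz matrix of Lemma 3. Each variable $\hat s_i$ or $u_i$ contributes a negative diagonal entry. For small $\eta$ the linearization is Hurwitz, which proves local exponential stability. $\square$
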